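\documentclass[reqno,a4paper]{article}
\usepackage{amsmath,amssymb,cite}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand\Qad{Q_{\mathrm{ad}}}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bv{\boldsymbol{v}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cT{\mathcal{T}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{Steady versus cyclic injection in the optimal control of immiscible flow in porous media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
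\maketitle

\begin{abstract}
We ask how much can be gained by varying the injection rate of a waterflood in time. The setting is a heterogeneous planar reservoir with regularised wells, bounded rates, non-degenerate capillary diffusion and a fractional flow satisfying a doubling condition. For a uniform initial saturation we prove that, whatever the schedule, steady injection at its root mean square rate leaves less oil at every point after a delay that depends neither on the schedule nor on the horizon. Hence, for the usual quadratic cost of water, all globally optimal controls are nearly constant, uniformly in the prices. The exponent two is critical. For a cost $\int q^\gamma\dt$ with $\gamma>1$, this turnpike property holds in every reservoir if and only if $\gamma\ge2$ or the fractional flow of oil has zero slope at zero saturation. In the remaining case there are reservoirs and prices for which every optimal control keeps oscillating. For quadratic cost and positive slope we also obtain an exponential turnpike estimate, provided that the optimal mean rate stays away from zero.
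\end{abstract}

\section{Introduction}

\paragraph{Scope.}
The operator of a waterflood must decide not only how much water to inject, but also when. Without capillary forces the second decision does not affect the final saturation, because changing the rate only reparametrises time. With capillary forces it does. A fast flood keeps the front sharp, while a pause lets oil migrate out of poorly swept rock, so it is tempting to alternate the two. Pulsed and continuous pumping have been compared on particular models in the related field of aquifer remediation \cite{harvey94,aksoy04}, and bang-bang strategies are known to arise in floods with several independently operated wells \cite{sudaryanto00,zandvliet07}.

We study this question for the optimal control problem of Chang, Cao, Yang, Sun and Liu \cite{chang14}, in the form considered by Kumar, Ruiz-Baier and Sandilya \cite{krs}. A single rate $q(t)$ drives a coupled pressure--saturation system, and one minimises a measure of the remaining oil plus a multiple of $\int_0^Tq^2\dt$. Those works provide existence of minimisers, optimality conditions, and error estimates for finite element and finite volume element schemes. They do not describe the optimal schedules. As noted in \cite{krs}, the problem is non-convex, so the optimality system alone does not identify them.

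\paragraph{Turnpikes and principal eigenvalues.}
Optimal controls that stay close to a steady regime are said to have the turnpike property, see e.g.\ \cite{porretta13,trelat15}. For nonlinear PDEs most results concern tracking costs and additive controls; a recent global theorem of that kind is \cite{trelat26}. Here the cost is terminal and the control multiplies the drift. The closest result known to us is due to Mazari and Ruiz-Balet \cite{mazari22}. They deduce an integral turnpike property for the linear heat equation, controlled through its potential, from a quantitative inequality for the principal eigenvalue. We share their spectral point of view. However, a time-dependent potential can be compared with its time average \cite{hutson01}, and this comparison is false for a time-dependent drift \cite{liu19}. In a different direction, \cite{bl26} bounds the saturation in terms of the injected volume alone, and so does not distinguish between schedules.

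Our starting point is the logarithmic test function behind the variational principles of Donsker and Varadhan \cite{dv75} and Holland \cite{holland78}, which is also used in \cite{liu19}. It bounds the instantaneous rate of recovery by a polynomial of degree two in $q(t)$. For a flow driven by wells this polynomial has non-negative coefficients, and its linear coefficient is positive. The right average is therefore the root mean square. We carry this observation over to the coupled quasilinear system, with errors that are integrable over all time.

\paragraph{Steady and cyclic injection.}
We work under Assumptions \ref{as:res} and \ref{as:fl} below. The rock may have any bounded measurable coefficients that are bounded away from zero, and no smallness is imposed on the rate bound or the mobility ratio. We do not assume uniqueness of the state or any second order condition. For a uniform initial saturation the results are as follows.
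\begin{itemize}
\item Steady injection at the root mean square rate overtakes any schedule after a bounded delay (Theorem \ref{th:delay}).
\item For quadratic cost, every non-zero global minimiser, with root mean square $\bar q$, satisfies $\int_0^T(q/\bar q-1)^2\dt\le C$, uniformly in $T$ and in the prices. A constant rate solves the problem to relative accuracy $O(1/T)$, if it may exceed the rate bound by a factor $1+O(1/T)$ (Theorem \ref{th:opt}).
\item If the fractional flow has positive slope at zero and $\bar q$ is bounded below, the deviation from a constant decays exponentially away from the ends of the time interval (Theorem \ref{th:exp}).
\item The first two statements have analogues for the cost $\int q^\gamma\dt$ if $\gamma\ge2$, or if $\gamma>1$ and that slope vanishes. If the slope is positive and $1\le\gamma<2$, there are reservoirs and prices for which the total variation of every optimal control grows at least linearly in $T$. Constant rates are then suboptimal by any prescribed factor (Theorem \ref{th:cyc}).
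\end{itemize}
Our constants depend on the size of the regularised wells and on the lower bound for the capillary diffusion. Dirac wells and degenerate diffusion are not covered.

\paragraph{Outline.}
Section \ref{sec:model} contains the model and the linear theory that we quote. Section \ref{sec:prelim} gives bounds that are uniform in time and introduces a family of eigenvalue problems. In Section \ref{sec:comp} we compare arbitrary schedules with steady ones. Section \ref{sec:late} treats the exponential estimate and the optimality of cyclic injection.

\section{Governing equations and assumptions}\label{sec:model}

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain and $J=[0,T]$. The oil saturation $c$, the pressure $p$ and the Darcy velocity $\bu$ satisfy
\begin{equation}\label{sys}
\begin{gathered}
\bu=-\kappa\lambda(c)\nabla p,\qquad \nabla\cdot\bu=(r_0-r_1)q(t),\\
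\phi\,\partial_tc-\nabla\cdot(\kappa d(c)\nabla c)+b(c)\bu\cdot\nabla c=-F(c)r_0q(t),
\end{gathered}
\end{equation}
with no-flux boundary conditions and $c(0)=c_0$. Here $\phi$ is the porosity, $\kappa$ the permeability, $\lambda$ the total mobility, $F$ the fractional flow of oil, and $b=F'$. In the notation of \cite{krs}, $F=\lambda_o$ and $d=\lambda\lambda_o\lambda_wp_c'$, while $r_0$ and $r_1$ are normalised indicator functions of the injection and production wells. Integrals without a domain are over $\Omega$, $\norm{\cdot}$ is the norm of $L^2(\Omega)$, and $\sup$, $\inf$, $\osc=\sup-\inf$ are essential values over $\Omega$.

\begin{asmp}[reservoir]\label{as:res}
The functions $\phi,\kappa\in L^\infty(\Omega)$ have positive lower bounds, $r_0,r_1\in L^\infty(\Omega)$ are non-negative, and $\int\phi=\int r_0=\int r_1=1$. Moreover $0<\inf c_0\le\sup c_0\le1$.
\end{asmp}

\begin{asmp}[fluids]\label{as:fl}
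The functions $\lambda>0$, $d>0$ and $b\ge0$ are Lipschitz continuous on $[0,1]$. Moreover $F(0)=0$, $F>0$ on $(0,1]$, and $s\,b(s)\le nF(s)$ for some $n\ge1$.
\end{asmp}
The condition $\int\phi=1$ only fixes the unit of volume. The last inequality is a doubling condition. It holds when $F$ and $b$ behave like powers at zero, and it gives
\begin{equation}\label{doubling}
F(\mu s)\ge\mu^nF(s),\qquad 0\le\mu,s\le1.
\end{equation}

We write $\bu=q\bv$, where $\bv$ solves the Darcy equations with unit rate. We denote by $\bv_0=-\kappa\nabla p_0$ the field obtained for $\lambda=1$, so that
\begin{equation}\label{p0}
\int\kappa\nabla p_0\cdot\nabla\chi=\int(r_0-r_1)\chi\qquad\forall\chi\in H^1(\Omega).
\end{equation}
The admissible controls form the set $\Qad=\{q\in L^\infty(J):0\le q\le\hat q\}$. For prices $\tilde w,\alpha_0>0$ and an exponent $\gamma\ge1$, the cost is
\begin{equation}\label{cost}
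\cJ_\gamma(q,c)=\frac{\tilde w}2\cT(c)+\frac{\alpha_0}2\int_0^Tq^\gamma\dt,
\end{equation}
where $\cT(c)$ is either $\norm{c(T)}^2$ or $\epsilon^{-1}\int_{T-\epsilon}^T\norm{c}^2\dt$ with $0<\epsilon\le\min\{1,T\}$. For $\gamma=2$ these are the two functionals of \cite{krs}.

\begin{definition}
A state of $q$ is a weak solution $c\in L^2(J;H^1(\Omega))$ of \eqref{sys} with $0\le c\le1$ and $\phi\partial_tc\in L^2(J;H^1(\Omega)')$. A control $q$ is optimal if, together with one of its states, it minimises $\cJ_\gamma$ over all controls in $\Qad$ and all their states.
\end{definition}

The letters $C$ and $k$ denote large and small positive constants. They, and the constants in $O(\cdot)$, depend only on the data in the two assumptions, on $\Omega$, on $\hat q$ and on $\gamma$. They never depend on $T$, $\epsilon$, the control or the prices.

We use two results from the linear theory. The first is the Meyers estimate on Lipschitz domains \cite{groger89}. There is $\nu>2$, depending only on $\Omega$ and on positive lower and upper bounds for $\mathcal D$, such that the Neumann operator $1-\nabla\cdot(\mathcal D\nabla)$ is an isomorphism from $W^{1,\nu}$ onto $(W^{1,\nu'})'$, with uniformly bounded inverse. In particular $p_0\in W^{1,\nu}$ and $\norm{\bv(t)}_{L^\nu}\le C$.

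The second concerns the Neumann problem for
\begin{equation}\label{lin}
\phi\,\partial_tz-\nabla\cdot(\mathcal D\nabla z)+\boldsymbol a\cdot\nabla z=0,\qquad t_0<t\le t_0+1,
\end{equation}
with $k\le\mathcal D\le C$ and $\norm{\boldsymbol a(t)}_{L^\nu}\le C$. It is well posed and obeys the comparison principle. Its non-negative solutions satisfy the Harnack inequality $\sup z(t_0+\frac12)\le C\inf z(t_0+1)$. The interior estimate is due to Aronson and Serrin \cite{aronson67}; see \cite{lierl17} for general reference measures such as $\phi\,\mathrm dx$. It extends to all of $\Omega$ by bi-Lipschitz flattening, even reflection and a finite chain of balls. By the maximum principle,
\begin{equation}\label{harnack}
\sup z(t_0+1)\le C\inf z(t_0+1).
\end{equation}
Applying this to $z-\inf z(t_0)$ gives $\osc z(t_0+1)\le\vartheta\osc z(t_0)$ with $\vartheta=1-1/C<1$.

States exist on every time interval by the usual Schauder argument. One freezes $c$ in $\lambda$, $d$, $b$ and $F(c)/c$, and uses the maximum principle and the energy estimate. Since $q$ enters linearly, the same compactness yields optimal controls (cf.\ \cite[Theorem 2.1]{chang14}).

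\section{Preliminary bounds and the frozen problem}\label{sec:prelim}

In this section we allow rates up to $2\hat q$. For a state $c$ we set
\[
m=\inf c,\qquad M=\sup c,\qquad \theta=\int\phi c,\qquad \omega=\frac{M-m}{F(m)},\qquad \omega^*=\sup_J\omega .
\]
We also put $h=\Psi(c)$, where $\Psi'=1/F$. Then $\osc h\le\omega$ and $\osc c\le F(\theta)\omega$.

\paragraph{Bounds that are uniform in time.}
The first lemma controls the non-uniformity of the saturation by the recent injection.

\begin{lemma}\label{le:osc}
Every state satisfies $0<M\le Cm$, $F(M)\le CF(m)$ and
\begin{equation}\label{osc}
\omega(t)\le Ce^{-kt}\osc c_0+C\int_0^te^{-k(t-s)}q(s)\ds\le C .
\end{equation}
\end{lemma}
\begin{proof}
Let $z$ solve \eqref{lin} with $\mathcal D=\kappa d(c)$, $\boldsymbol a=qb(c)\bv$ and $z(t_0)=c(t_0)$. As $0\le F(c)\le Cc$, comparison gives
\begin{equation}\label{sandwich}
kz\le c\le z,\qquad c\ge z-CF(M(t_0))\int_{t_0}^tq\ds,\qquad t_0\le t\le t_0+1 .
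\end{equation}
Thus $M$ is non-increasing and $m(t)\ge km(t_0)$ for these $t$. The bound $M\le Cm$ follows from \eqref{harnack} for $t\ge1$, and from $\inf c_0>0$ for $t\le1$. By \eqref{doubling}, $F(M)\le CF(m)$.

Put $Q=\int_{t_0}^{t_0+1}q\ds$, and let subscripts $0$ and $1$ denote values of $m,M,\omega$ at $t_0$ and $t_0+1$. From \eqref{sandwich},
\[
\omega_1\le\frac{F(m_0)}{F(m_1)}(\vartheta\omega_0+CQ),\qquad m_1\ge m_0-CF(m_0)Q .
\]
If $F(m_0)Q\le\delta m_0$ with $\delta$ small and fixed, then $F(m_0)/F(m_1)\le\vartheta^{-1/2}$ by \eqref{doubling}. Otherwise $\omega_1\le M_0/F(m_1)\le Cm_0/F(m_0)\le CQ/\delta$. In both cases $\omega_1\le\vartheta^{1/2}\omega_0+CQ$. For $t\le1$, \eqref{sandwich} gives $\omega(t)\le C\osc c_0+C\int_0^tq\ds$, and \eqref{osc} follows by iteration.
\end{proof}

\begin{lemma}\label{le:int}
Every state satisfies
\begin{gather}
kqF(\theta)\le-\theta'\le CqF(\theta),\qquad \norm{\bv-\bv_0}\le C\osc c,\label{mass}\\
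\int_0^TF(\theta)(q+\omega)\dt\le C,\qquad \int_0^TF(\theta)\norm{\nabla h}^2\dt\le C\omega^*.\label{integrals}
\end{gather}
\end{lemma}
\begin{proof}
Testing the saturation equation with $1$ gives $\theta'=-q\int r_1F(c)$. This proves the first claim and $\int_0^TF(\theta)q\dt\le C$. Since $F(\theta)$ is non-increasing, \eqref{osc} and Fubini's theorem then give $\int_0^TF(\theta)\omega\dt\le C$.

The field $\bv-\bv_0$ is orthogonal to gradients. Therefore
\[
\int\frac{|\bv-\bv_0|^2}{\kappa\lambda(c)}=\int\frac1\kappa\Bigl(\frac1{\lambda(\theta)}-\frac1{\lambda(c)}\Bigr)\bv_0\cdot(\bv-\bv_0),
\]
which completes \eqref{mass}.

Finally, let $V=\frac12\int\phi(c-\theta)^2\le F(\theta)^2\omega^2$ and $G=\int_\theta^cb(s)(s-\theta)\ds$. Testing with $c-\theta$ yields
\[
V'+\int\kappa d(c)|\nabla c|^2=q\int(r_0-r_1)G-q\int r_0F(c)(c-\theta)\le CqF(\theta)^2\omega .
\]
Since $(1/F(\theta))'\le Cq/F(\theta)$ and $\nabla c=F(c)\nabla h$, we obtain
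\[
\bigl(V/F(\theta)\bigr)'+kF(\theta)\norm{\nabla h}^2\le CqF(\theta)\omega .
\]
Integration in time gives the last bound.
\end{proof}

\paragraph{A family of eigenvalue problems.}
For a P\'eclet number $P\ge0$ we define the symmetric form
\[
\cE_P(w,\chi)=\int\kappa\nabla w\cdot\nabla\chi+\int\Bigl(\frac P2(r_0+r_1)+\frac{P^2}4\kappa|\nabla p_0|^2\Bigr)w\chi
\]
on $H^1(\Omega)$. Expanding and using \eqref{p0} with $\chi=z\psi$, we find
\begin{equation}\label{conj}
\cE_P(ze^{Pp_0/2},\psi e^{-Pp_0/2})=\int\kappa\nabla z\cdot\nabla\psi+P\int(\bv_0\cdot\nabla z+r_0z)\psi .
\end{equation}
Let $\ell(P)$ be the minimum of $\cE_P(w,w)$ subject to $\int\phi w^2=1$, and let $w_P\ge0$ attain it.

The potential lies in $L^{\nu/2}$, so $w_P\in W^{1,\nu}$ by the Meyers estimate. By \eqref{conj} and the Harnack inequality, $\inf w_P>0$, and hence $\ell(P)$ is a simple eigenvalue. Multiplication by the potential is compact from $W^{1,\nu}$ to $(W^{1,\nu'})'$. The implicit function theorem therefore shows that $P\mapsto(\ell(P),w_P)\in\mathbb R\times W^{1,\nu}$ is smooth. So is the map to the adjoint eigenfunction $\psi_P=w_Pe^{Pp_0/2}/\int\phi w_Pe^{Pp_0/2}$, and $w_0=\psi_0=1$. We set
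\[
A=\frac1P\int\kappa|\nabla w_P|^2,\qquad B=\frac12\int(r_0+r_1)w_P^2,\qquad E=\frac P4\int\kappa|\nabla p_0|^2w_P^2,
\]
and $\Lambda=A+B+E$. These are smooth non-negative functions of $P\ge0$, with $A(0)=E(0)=0$ and $B(0)=1$. Only a bounded range of $P$ will occur, and on it
\begin{equation}\label{ell}
\ell=P\Lambda,\qquad \ell'=B+2E,\qquad k\le B\le\Lambda\le C .
\end{equation}

\paragraph{Two choices of weight.}
For $\rho\in H^1\cap L^\infty$, the test function $\rho/F(c)$ gives
\begin{equation}\label{heq}
\Bigl\langle\phi\partial_tc,\frac\rho{F(c)}\Bigr\rangle=\int\Bigl[-\kappa d(c)\nabla h\cdot\nabla\rho+b(c)\rho\bigl(\kappa d(c)|\nabla h|^2-q\bv\cdot\nabla h\bigr)-qr_0\rho\Bigr].
\end{equation}
Let $\cH(\rho)$ be the right-hand side with $\bv$ replaced by $\bv_0$, and with $b(c)$, $d(c)$ replaced by constants $b\ge0$, $d>0$.

\begin{lemma}\label{le:weights}
Let $\bar q>0$, $P=\bar qb/d$ and $\xi=q/\bar q$. For any $h\in H^1\cap L^\infty$,
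\begin{align}
\cH(w_P^2)&\ge-\bar q\,(A+B\xi+E\xi^2),\label{w1}\\
\cH\Bigl(\psi_Pe^{bh}\Big/\int\phi\psi_Pe^{bh}\Bigr)&=-\bar q\Lambda\qquad\text{if }q=\bar q.\label{w2}
\end{align}
\end{lemma}
\begin{proof}
If $b=0$, both weights equal $1$ and $\cH(1)=-q$. Let $b>0$ and $w=w_P$. Completing the square in $\nabla h$ and using \eqref{p0} with $\chi=w^2$, we get
\begin{equation}\label{square}
\cH(w^2)=-\frac db\,\cE_{\xi P}(w,w)+\frac db\int\kappa w^2\Bigl|\nabla\Bigl(bh-\log w+\frac{\xi P}2p_0\Bigr)\Bigr|^2 .
\end{equation}
As $d/b=\bar q/P$, this implies \eqref{w1}. For \eqref{w2} put $z=e^{bh}/\int\phi\psi_Pe^{bh}$. The terms in $|\nabla h|^2$ cancel, and $\cH(\psi_Pz)$ equals $-d/b$ times the right-hand side of \eqref{conj} with $\psi=\psi_P$. That right-hand side is $\ell(P)\int\phi z\psi_P=\ell(P)$.
\end{proof}

\section{Comparison estimates}\label{sec:comp}

In this section we suppose that
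\begin{equation}\label{Hgamma}
\gamma\ge2,\qquad\text{or}\qquad\gamma>1\ \text{ and }\ b(0)=0 .
\end{equation}
For a control $q\ne0$ we define
\[
\bar q=\Bigl(\frac1T\int_0^Tq^\gamma\dt\Bigr)^{1/\gamma},\qquad \xi=\frac q{\bar q},\qquad Y=\int_0^Tj(\xi)\dt,\qquad K=1+\frac{\osc c_0}{\bar q},
\]
where $j(\xi)=(\xi^\gamma-1)/\gamma-(\xi-1)\ge0$. The constant rate $\bar q$ has the same water cost as $q$. The number $Y=T-\int_0^T\xi\dt$ measures how unsteady $q$ is, and
\[
Y=\frac12\int_0^T(q/\bar q-1)^2\dt\qquad\text{for }\gamma=2 .
\]
Note that $K=1$ when $c_0$ is constant. The function $j$ is superlinear, and it dominates a multiple of $(\xi-1)^2$ on bounded sets. Hence, for $\varepsilon>0$ and $y\ge0$ in a fixed bounded interval,
\begin{equation}\label{young}
y|\xi-1|\le\varepsilon j(\xi)+C_\varepsilon y^2\qquad\forall\xi\ge0 .
\end{equation}

With $\beta=b/d$, we convert saturations into times by the decreasing function
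\[
\Theta_{\bar q}(y)=\int_y^{\sup c_0}\frac{\ds}{\bar q\,F(s)\,\Lambda(\bar q\beta(s))} .
\]
From $\Lambda\ge k$ we have
\begin{equation}\label{clockosc}
\Theta_{\bar q}(\theta(0))\le CK,\qquad \sup|\Theta_{\bar q}(c(t))-\Theta_{\bar q}(\theta(t))|\le C\omega^*/\bar q .
\end{equation}
At time $t$ we freeze the coefficients at the mean saturation. That is, we take $b=b(\theta)$ and $d=d(\theta)$ in $\cH$, and $P=P(t)=\bar q\beta(\theta)$.

\begin{lemma}\label{le:clock}
Let $0\le q\le2\hat q$, and let $\rho(t)$ be either of the two weights in Lemma \ref{le:weights}. For $0\le t_1\le t_2\le T$,
\[
\Theta_{\bar q}(\theta(t_2))-\Theta_{\bar q}(\theta(t_1))=-\int_{t_1}^{t_2}\frac{\cH(\rho)}{\bar q\Lambda(P)}\dt+O(1+\omega^*/\bar q).
\]
\end{lemma}
\begin{proof}
Both weights have the form $\rho=\chi_Pe^{\mu h}/\int\phi\chi_Pe^{\mu h}$, where $(\mu,\chi_P)$ is $(0,w_P^2)$ or $(b(\theta),\psi_P)$. Since $\osc h\le C$, $\chi_0=1$ and $P\le C\bar q$, we have $\rho\le C$ and $\norm{\nabla\rho}\le C(\bar q+\norm{\nabla h})$. Consider the mean
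\[
N=\frac1\mu\log\int\phi\chi_Pe^{\mu h}=\int_0^1\frac{\int\phi\chi_Phe^{s\mu h}}{\int\phi\chi_Pe^{s\mu h}}\ds ,
\]
where the second formula also covers $\mu=0$. Clearly $|N-\Psi(\theta)|\le\omega$.

Adding a constant to $h$ adds the same constant to $N$. So the partial derivatives of $N$ in $\mu$ and $P$ may be computed with $h-\Psi(\theta)$ in place of $h$, and they are $O(\omega)$. Also $|\mu'|+|P'|\le CqF(\theta)$ by \eqref{mass}. The chain rule, justified by regularisation in time, gives
\[
N'=\langle\phi\partial_tc,\rho/F(c)\rangle+O(qF(\theta)\omega).
\]
By \eqref{mass}, the expression \eqref{heq} differs from $\cH(\rho)$ by at most
\[
C\osc c\,\norm{\nabla h}\bigl(\norm{\nabla\rho}+\norm{\nabla h}+q\bigr)\le CF(\theta)\omega\bigl(\norm{\nabla h}^2+q^2+\bar q^2\bigr).
\]
Hence \eqref{integrals} implies $\int_0^T|N'-\cH(\rho)|\dt\le C(\omega^*+\bar q)$. Now write
\[
\frac{\mathrm d}{\mathrm dt}\Theta_{\bar q}(\theta)=-\frac{N'}{\bar q\Lambda(P)}+\frac{(N-\Psi(\theta))'}{\bar q\Lambda(P)} .
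\]
As $\theta$ is monotone, $1/\Lambda(P(t))$ has total variation at most $C$. After an integration by parts, the last term contributes $O(\omega^*/\bar q)$.
\end{proof}

We can now prove the main comparison. States of constant rates are considered for all $t\ge0$.

\begin{theorem}\label{th:delay}
Let Assumptions \ref{as:res}, \ref{as:fl} and \eqref{Hgamma} hold. There are $k_*\in(0,1]$ and $C_*$, independent of $T$ and $q$, with the following property. If $c$ is a state of $q\in\Qad\setminus\{0\}$ and $\bar c$ is a state of the constant rate $\bar q$, then
\[
\sup_\Omega\bar c(t)<\inf_{\Omega\times J}c\qquad\text{for all }t\ge T-k_*Y+C_*K .
\]
\end{theorem}
\begin{proof}
For $\bar c$, \eqref{osc} gives $\omega^*\le C\bar qK$. Lemma \ref{le:clock} with the second weight, \eqref{w2} and \eqref{clockosc} yield
\begin{equation}\label{steady}
\sup|\Theta_{\bar q}(\bar c(t))-t|\le CK\qquad\forall t\ge0 .
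\end{equation}
This holds for every constant rate in $(0,2\hat q]$. Since $\Theta_{\bar q}$ is decreasing, it remains to prove
\begin{equation}\label{unsteady}
\sup_{\Omega\times J}\Theta_{\bar q}(c)\le T-k_*Y+CK .
\end{equation}

Let $\varepsilon>0$. By \eqref{osc} and \eqref{young} with $y=1$,
\begin{equation}\label{omstar}
\omega^*/\bar q\le C\varepsilon Y+C_\varepsilon K .
\end{equation}
Let $t_1$ be the first time at which $\bar q^2F(\theta)\le\varepsilon^2$, or $t_1=T$ if there is none. If $t_1>0$, then $\bar qF(s)\ge\varepsilon^2/\hat q$ for all $s\ge\theta(t_1)$. If $t_1=0$ we use \eqref{clockosc}. In both cases $\Theta_{\bar q}(\theta(t_1))\le C_\varepsilon K$. Put $\pi_P(\xi)=(A+B\xi+E\xi^2)/\Lambda\ge0$. Lemma \ref{le:clock} with the first weight, \eqref{w1} and \eqref{omstar} give
\begin{equation}\label{step}
\Theta_{\bar q}(\theta(T))\le\int_{t_1}^T\pi_{P(t)}(\xi)\dt+C\varepsilon Y+C_\varepsilon K .
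\end{equation}

Next we replace $P(t)$ by $P_0=\bar q\beta(0)$. We have $|\beta(s)-\beta(0)|^2\le CF(s)$. Indeed, if $b(0)>0$ then $F(s)\ge ks$, and if $b(0)=0$ then $b(s)^2\le Cs\,b(s)\le CF(s)$. Since $\pi_P(1)=1$ for every $P$,
\[
|\pi_{P(t)}(\xi)-\pi_{P_0}(\xi)|\le C\bar q\sqrt{F(\theta)}\,|\xi^2-1| .
\]
Where $\xi\ge\frac12$, this is at most $Cq\sqrt{F(\theta)}\,|\xi-1|\le C\varepsilon j(\xi)+C_\varepsilon F(\theta)q^2$. Where $\xi<\frac12$ and $t>t_1$, it is at most $C\varepsilon\le C\varepsilon j(\xi)/j(\frac12)$. By \eqref{integrals}, the replacement changes the integral in \eqref{step} by at most $C\varepsilon Y+C_\varepsilon$.

Finally we use \eqref{Hgamma}. If $\gamma\ge2$ then $\int_0^T\xi^2\dt\le T$, and if $b(0)=0$ then $E(P_0)=0$. In either case
\[
\int_{t_1}^T\pi_{P_0}(\xi)\dt\le\int_0^T\pi_{P_0}(\xi)\dt\le T-\frac{B(P_0)}{\Lambda(P_0)}\,Y\le T-kY .
\]
For $t\in J$ we have $\Theta_{\bar q}(c(t))\le\Theta_{\bar q}(\theta(T))+C\omega^*/\bar q$. Fixing $\varepsilon$ small enough, we obtain \eqref{unsteady}.
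\end{proof}

\begin{theorem}\label{th:opt}
Let Assumptions \ref{as:res}, \ref{as:fl} and \eqref{Hgamma} hold. There is $C_1$, independent of $T$, $\epsilon$, $\tilde w$ and $\alpha_0$, such that:
\begin{enumerate}
\item Every optimal control $q\ne0$ satisfies $Y\le C_1K$. For $\gamma=2$ this reads
\begin{equation}\label{turnpike}
\int_0^T(q-\bar q)^2\dt\le2C_1\bar q\,(\bar q+\osc c_0).
\end{equation}
\item Let $c$ be a state of any $q\in\Qad\setminus\{0\}$, and suppose that $\tau:=C_1K/T\le1$. Then every state $c^\sharp$ of the constant rate $q^\sharp=(1+\tau)\bar q$ satisfies
\[
\cJ_\gamma(q^\sharp,c^\sharp)\le(1+\tau)^\gamma\cJ_\gamma(q,c).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $k_*Y\ge C_*K+1$, Theorem \ref{th:delay} gives $\cT(\bar c)<\cT(c)$. The rate $\bar q$ is admissible and has the same water cost, so $q$ is not optimal. This proves the first part.

By \eqref{ell}, the derivative of $\log(a\Lambda(a\beta))$ with respect to $\log a$ is $(B+2E)/\Lambda\ge k$. Hence $\Theta_{\bar q}\ge(1+\tau)^k\Theta_{q^\sharp}\ge(1+k\tau/2)\Theta_{q^\sharp}$. For $t\ge T-1$ and $C_1$ large, \eqref{steady} and $T\ge C_1K$ give
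\[
\inf\Theta_{\bar q}(c^\sharp(t))\ge(1+k\tau/2)(T-CK)\ge T-CK+kC_1K/4 .
\]
For large $C_1$ this exceeds the bound \eqref{unsteady}, so $\cT(c^\sharp)<\cT(c)$. The water cost is multiplied by exactly $(1+\tau)^\gamma$.
\end{proof}

For constant $c_0$, the minimisation over $\Qad$ can therefore be replaced by a search over a single rate in $[0,(1+C_1/T)\hat q]$, at a relative loss $O(1/T)$ that is uniform in the prices.

\section{The late stage of the displacement}\label{sec:late}

From now on $b(0)>0$. We replace $(F,q,\kappa,d)$ by $(F/b(0),b(0)q,d(0)\kappa,d/d(0))$. This preserves the saturation equation and multiplies $\alpha_0$ and $\hat q$ by constants. We may thus assume $b(0)=d(0)=1$, and we normalise $\Psi$ so that $\Psi(s)=\log s+O(s)$. Note that $M\le CF(\theta)$ and $\theta'\le-kq\theta$.

\paragraph{Linearisation.}
At small saturations the state is governed by
\begin{equation}\label{L}
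\phi\,\partial_tz-\nabla\cdot(\kappa\nabla z)+q\bv_0\cdot\nabla z+qr_0z=0 .
\end{equation}
This is \eqref{sys} for $F(s)=s$ and $d=\lambda=1$. Its adjoint is the same equation with time reversed and the wells exchanged. The first part of the next lemma is Birkhoff's contraction argument \cite{birkhoff57}.

\begin{lemma}\label{le:lin}
\begin{enumerate}
\item Let $z,\tilde z$ solve \eqref{L} for $t\ge t_0$, with the same control and non-zero data $z(t_0),\tilde z(t_0)\ge0$. There is $\mu>0$ such that $\tilde z=\mu z\,(1+O(e^{-k(t-t_0)}))$ for $t\ge t_0+1$.
\item Let $c$ be a state, and let $z$ solve \eqref{L} with the same control and $z(t_0)=c(t_0)$. For $t\ge t_0$,
\[
\norm{c(t)-z(t)}\le(e^{CS}-1)\norm{z(t)},\qquad S=\sum_{0\le i\le t-t_0}M(t_0+i)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a non-negative solution, $(\int\phi z)'=-q\int r_1z$. Together with \eqref{harnack} and the comparison in \eqref{sandwich}, this gives
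\begin{equation}\label{doeblin}
k\int\phi z(t)\le z(t+1)\le C\int\phi z(t).
\end{equation}
Let $\mu_-(t)\le\mu_+(t)$ be the infimum and supremum of $\tilde z/z$. The intervals $[\mu_-,\mu_+]$ are nested, and $\mu_+\le C\mu_-$ at $t_0+1$. We apply \eqref{doeblin} to $z$ and to $\tilde z-\mu_-(t)z$, and get $\mu_+(t+1)-\mu_-(t)\le C(\mu_-(t+1)-\mu_-(t))$. So $\mu_+-\mu_-$ shrinks by a factor $1-1/C$ in each unit of time. This proves the first part.

Let $M_i=M(t_0+i)$, and let $z_i$ solve \eqref{L} with $z_i(t_0+i)=c(t_0+i)$. On $[t_0+i,t_0+i+1]$ the difference $e=c-z_i$ satisfies $|e|\le M_i$. Testing the saturation equation with $c$ shows that $\norm{\nabla c}^2$ has integral at most $CM_i^2$ there. We have
\[
|d(c)-1|+\norm{b(c)\bv-\bv_0}\le CM_i,\qquad |F(c)-c|\le CM_i^2,
\]
and $\int(\bv_0\cdot\nabla e+r_0e)e=\frac12\int(r_0+r_1)e^2\ge0$. Testing the equation for $e$ with $e$ therefore gives
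\[
\Bigl(\int\phi e^2\Bigr)'\le CM_i^2\bigl(\norm{\nabla c}^2+\norm{\nabla c}+M_i\bigr),
\]
so $\norm{e}\le CM_i^{3/2}$ on this interval.

By the same energy estimate for \eqref{L}, this bound holds for $z_{i+1}-z_i$ on the next unit interval. By \eqref{doeblin}, it holds pointwise at $t_0+i+2$. Up to that time $z_i\ge kM_i$. Comparison then gives $|z_{i+1}-z_i|\le CM_i^{1/2}z_i$ at all later times. Thus $\norm{z_{i+1}(t)-z_i(t)}\le CM_i^{1/2}\norm{z_i(t)}$ for all $t\ge t_0+i+1$. Likewise $\norm{c(t)-z_i(t)}\le CM_i^{1/2}\norm{z_i(t)}$ for $i=\lfloor t-t_0\rfloor$. Telescoping proves the second part.
\end{proof}

We also need \eqref{heq} with the coefficients frozen at zero saturation. Let $g:J\to[0,\hat q]$ be smooth. Replacing $b(c),d(c),\bv$ by $1,1,\bv_0$ changes them by $O(M)$, the last one in $L^2$. Moreover $\norm{\nabla w_g}\le Cg$, $\int\phi\,\partial_P(w_P^2)=0$ and $\osc h\le C$. Hence \eqref{square} yields
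\begin{equation}\label{Nineq}
\begin{split}
\frac{\mathrm d}{\mathrm dt}\int\phi w_g^2h\ge{}&-\cE_q(w_g,w_g)+\int\kappa w_g^2\Bigl|\nabla\Bigl(h-\log w_g+\frac q2p_0\Bigr)\Bigr|^2\\
&-CM\bigl(\norm{\nabla h}^2+q+g\bigr)-C|g'| .
\end{split}
\end{equation}
The term containing $M$ is absent for the linear equation \eqref{L}.

\paragraph{Initial and terminal layers.}
For $\gamma=2$, every rate $a\in(0,\hat q]$ occurs as a limit of optimal mean rates. To see this, note that $\ell(\bar q)\Theta_{\bar q}(y)=-\log y+O(1)$ and $\ell(\bar q)K\le C$. Take $\tilde w/\alpha_0=e^{2\ell(a)T}$ and compare an optimal control with the constant $a$. Then \eqref{steady} and \eqref{unsteady} give
\[
ke^{2(\ell(a)-\ell(\bar q))T}+\bar q^2T\le C+a^2T,
\]
so $\bar q\to a$ as $T\to\infty$. In such regimes we can locate the deviation allowed by \eqref{turnpike}. The iteration over nested intervals is in the spirit of \cite{damm14}.

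\begin{theorem}\label{th:exp}
Let Assumptions \ref{as:res} and \ref{as:fl} hold, with $b(0)>0$ and $\gamma=2$, and let $\underline q>0$. For every optimal control with $\bar q\ge\underline q$ there is a number $q_*$ such that
\[
\int_s^{T-s}(q-q_*)^2\dt\le Ce^{-ks},\qquad0\le s\le T/2 .
\]
Here $C$ and $k$ may depend on $\underline q$, but not on $T$, $\epsilon$ or the prices.
\end{theorem}
\begin{proof}
We may suppose that $T$ is large. Let $s_0\le s\le T/3$, where $s_0$ is a large fixed integer. Put $I=I_s=[s,T-s]$, and let $a=a_s$ be the root mean square of $q$ on $I$. Let $\tilde q$ equal $a$ on $I$ and $q$ elsewhere, and let $\tilde c$ be a state of $\tilde q$ that agrees with the optimal state $c$ up to time $s$. The water costs coincide, so $\cT(c)\le\cT(\tilde c)$. By \eqref{turnpike}, $a\ge\underline q/2$ and both controls inject at least $kt-C$ by time $t$. Both states are therefore bounded by $Ce^{-kt}$.

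Let $z$ and $\tilde z$ solve \eqref{L} from $c(s)$, with controls $q$ and $\tilde q$. Let $z^*$ solve the adjoint equation for $q$ with $z^*(T)=1$. The lemmas of Section \ref{sec:prelim} apply to $z^*$ in reversed time. We define
\[
\varphi=w_ae^{-ap_0/2},\quad\varphi^*=w_ae^{ap_0/2},\quad\zeta=h-\log\varphi,\quad\zeta^*=\log(z^*/\varphi^*),
\]
and $\langle f\rangle=\int\phi w_a^2f$. The functions $\zeta$ and $\zeta^*$ have bounded oscillation. We estimate the conserved quantity $\Pi=\log\int\phi zz^*$ from both sides in terms of
\[
Z=\langle\zeta(s)\rangle+\langle\zeta^*(T-s)\rangle-\ell(a)|I| .
\]

For the upper bound, the second part of Lemma \ref{le:lin} gives $\cT(z)\le(1+Ce^{-ks})\cT(\tilde z)$. By the first part, $\tilde z/z$ is constant on $\Omega\times[T-1,T]$ up to a factor $1+O(e^{-ks})$. Hence
\[
\Pi\le\log\int\phi\tilde z(T)+Ce^{-ks}=\log\int\phi\,\tilde z(T-s)z^*(T-s)+Ce^{-ks}.
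\]
On $I$, \eqref{conj} shows that $e^{-\ell(a)t}\varphi$ solves the same equation as $\tilde z$, and that $e^{\ell(a)t}\int\phi\tilde z\varphi^*$ is constant. As $|I|\ge s$, the first part of the lemma yields
\[
\tilde z(T-s)=e^{-\ell(a)|I|}\,\langle e^{\zeta(s)}\rangle\,\varphi\,(1+O(e^{-ks})).
\]
For $\osc f\le C$, Taylor's formula and the Poincar\'e inequality give $\log\langle e^f\rangle\le\langle f\rangle+C\norm{\nabla f}^2$. Thus, for almost every $s$,
\begin{equation}\label{up}
\Pi\le Z+C\norm{\nabla\zeta(s)}^2+C\norm{\nabla\zeta^*(T-s)}^2+Ce^{-ks}.
\end{equation}

For the lower bound we integrate \eqref{Nineq} over $I$ with $g=a$. The square there is $|\nabla\zeta+\frac12(q-a)\nabla p_0|^2$. Since $\int_Iq^2\dt=a^2|I|$,
\[
\int_I\cE_q(w_a,w_a)\dt=\ell(a)|I|-\frac{B(a)}{2a}\int_I(q-a)^2\dt .
\]
The error term is at most $Ce^{-kt}(1+\norm{\nabla\zeta}^2)$. For large $s_0$ we obtain
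\[
\langle\zeta(T-s)\rangle-\langle\zeta(s)\rangle\ge-\ell(a)|I|+k\int_I\bigl((q-a)^2+\norm{\nabla\zeta}^2\bigr)\dt-Ce^{-ks}.
\]
Exchanging the wells preserves $w_a$ and changes the sign of $p_0$, so the same inequality holds for $\zeta^*$ with $s$ and $T-s$ interchanged. Lemma \ref{le:lin} and Jensen's inequality give $\Pi\ge\langle\zeta(t)+\zeta^*(t)\rangle-Ce^{-ks}$ for $t\in I$. We use this at both ends of $I$ and compare with \eqref{up}. Writing $U(t,a)=(q-a)^2+\norm{\nabla\zeta}^2+\norm{\nabla\zeta^*}^2$, we conclude that
\begin{equation}\label{cacc}
\int_{I_s}U(t,a_s)\dt\le C\norm{\nabla\zeta(s)}^2+C\norm{\nabla\zeta^*(T-s)}^2+Ce^{-ks}.
\end{equation}

The function $U(t,a)$ is defined for all $a\in[0,\hat q]$, and $\sqrt U$ is uniformly Lipschitz in $a$. Let $G_i=\min_a\int_{I_i}U(t,a)\dt$, attained at $\mu_i$. We average \eqref{cacc} over $s\in[s_0,s_0+1]$ and use \eqref{integrals} for $c$ and for $z^*$. This gives $G_{s_0+1}\le C$. For $s_0\le i\le s\le i+1\le T/3$, the triangle inequality in $L^2(I_s)$ gives $|a_s-\mu_i|^2\le3G_i/T$. Hence \eqref{cacc} implies
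\[
G_{i+1}\le C\bigl(U(s,\mu_i)+U(T-s,\mu_i)+G_i/T+e^{-ki}\bigr).
\]
Averaging over $s$, we find $G_{i+1}\le C(G_i-G_{i+1}+G_i/T+e^{-ki})$. For large $T$ this forces $G_i\le Ce^{-ki}$ for $s_0<i\le T/3$.

Finally $T|\mu_{i+1}-\mu_i|^2\le12G_i$. So $q_*=\mu_{\lfloor T/3\rfloor}$ satisfies $T|\mu_i-q_*|^2\le Ce^{-ki}$, which proves the estimate for $s=i$. The other values of $s$ follow by monotonicity and $0\le q\le\hat q$, after adjusting $C$ and $k$.
\end{proof}

\paragraph{Cyclic injection below the critical exponent.}
It remains to show that \eqref{Hgamma} cannot be relaxed. The reservoir below is a channel with a dead end of small pore volume. A short burst cleans the channel, and the dead end then drains into it at no cost. We write $\TV$ for total variation on $J$.

\begin{theorem}\label{th:cyc}
Let the fluids satisfy Assumption \ref{as:fl} with $b(0)>0$. Let $c_0\in(0,1]$ be constant, $1\le\gamma<2$ and $\Gamma\ge1$. There are a rectangular reservoir satisfying Assumption \ref{as:res}, a bound $\hat q$ and $k>0$ such that the following holds for $\tilde w/\alpha_0=e^T$ and all large $T$. If $q\in\Qad$ has a state with $\cJ_\gamma(q,c)\le\Gamma\min\cJ_\gamma$, then
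\begin{equation}\label{tv}
\norm{q-g}_{L^1(J)}+\TV(g)\ge kT\qquad\forall g\in BV(J).
\end{equation}
In particular, \eqref{tv} holds for every optimal control, and every admissible constant rate costs more than $\Gamma$ times the optimum.
\end{theorem}
\begin{proof}
Fix a large $L>4$ with $9\Gamma L^{\gamma-2}\le8^{-\gamma}$, and put
\[
\eta=e^{-2L},\qquad\sigma=2/L,\qquad\hat q=(1-\eta)L .
\]
Let $\Omega=(-1,1)\times(0,1)$, with first coordinate $x$. We take $\phi=\kappa=\eta$ for $x<0$ and $\phi=\kappa=1-\eta$ for $x>0$. The wells are $r_0=\sigma^{-1}\mathbf 1_{\{0<x<\sigma\}}$ and $r_1=\sigma^{-1}\mathbf 1_{\{1-\sigma<x<1\}}$. Then $\bv_0=0$ for $x<0$, $\bv_0=(1,0)$ between the wells, and $|\bv_0|\le1$. With $\inf p_0=0$ we have $0\le\hat qp_0\le L$. The potential of $\cE_{\hat q}$ is at least $\phi L^2/4$ for $x>0$.

Let $q^\circ$ be $L/2$-periodic, equal to $\hat q$ on $[0,4/L]$ and to zero on the rest of the period. Let $z\le1$ solve \eqref{L} with this control and $z(0)=1$. During the burst, $y=ze^{\hat qp_0/2}$ satisfies, by \eqref{conj},
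\[
\frac{\mathrm d}{\mathrm dt}\int\phi y^2=-2\cE_{\hat q}(y,y)\le-\frac{L^2}2\Bigl(\int\phi y^2-\eta e^L\Bigr).
\]
At $t=4/L$ this gives $(\int\phi z)^2\le\int\phi y^2\le e^{-2L}e^L+\eta e^L=2e^{-L}$.

The solution depends only on $x$ and $t$. During the pause, the functions
\[
z_+(x)=(1-\eta)z(x)+\eta z(-x),\qquad z_-(x)=z(x)-z(-x)
\]
solve the heat equation on $(0,1)$. The first has Neumann conditions and mean $\int\phi z$. The second has a Dirichlet condition at $0$ and a Neumann condition at $1$. Both spectral gaps exceed $2$, and the pause lasts at least $L/4$. Since $z(\pm x)\le z_++|z_-|$, we get $\sup z(L/2)\le C_0e^{-L/2}$ with an absolute constant $C_0$. For large $L$ this is at most $e^{-L/4}$, and comparison gives $\sup z(t)\le Ce^{-t/2}$.

A state $c^\circ$ of $q^\circ$ decays at some exponential rate, because $\theta'\le-kq^\circ\theta$. So $S\le C$ in Lemma \ref{le:lin}, and $\norm{c^\circ(t)}\le Ce^{-t/2}$. For large $T$ it follows that
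\[
\frac2{\alpha_0}\min\cJ_\gamma\le C+8L^{\gamma-2}T\le9L^{\gamma-2}T .
\]
A pair $(q,c)$ as in the statement thus has $\frac2{\alpha_0}\cJ_\gamma\le8^{-\gamma}T$. By Jensen's inequality and $\cT(c)\ge k\theta(T)^2$,
\begin{equation}\label{cheap}
\int_0^Tq\dt\le\frac T8,\qquad\log\theta(T)\le-\frac T2+\frac12\log T+C .
\end{equation}

We now show that a slowly varying control cannot achieve \eqref{cheap}. The test function $1$ gives $\ell(P)\le P+P^2/2$, and the test function $\sin(\pi x/2)\mathbf 1_{\{x<0\}}$ gives $\ell(P)\le\pi^2/4$. Hence $\ell(P)\le2P$ for all $P$. By truncation and mollification it suffices to prove \eqref{tv} for smooth $g:J\to[0,\hat q]$. For such $g$,
\[
\cE_q(w_g,w_g)\le\ell(g)+C|q-g|\le2q+C|q-g| .
\]
We integrate \eqref{Nineq}, using $M\le CF(\theta)$, $g\le q+|q-g|$ and \eqref{integrals}. Since $\int\phi w_g^2h=\log\theta+O(1)$, this gives
\[
\log\theta(T)\ge-2\int_0^Tq\dt-C\bigl(1+\norm{q-g}_{L^1(J)}+\TV(g)\bigr).
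\]
Together with \eqref{cheap}, this proves \eqref{tv} for large $T$.
\end{proof}

For $1<\gamma<2$, take $g=\bar q$ in \eqref{tv} and use \eqref{young} with a small fixed $y$. This shows that the optimal controls of Theorem \ref{th:cyc} have $Y\ge kT$. Hence, for given fluids and $\gamma>1$, the bound $Y\le C_1K$ of Theorem \ref{th:opt} holds for every reservoir and every $\hat q$ if and only if \eqref{Hgamma} is satisfied.

\end{document}
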